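\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\algoname}{\texttt{SparseFed}}

\title{SparseFed Revisited: A Short Proof of the Certified Radius\\ for Sparse Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A poisoned update in federated learning also perturbs the honest gradients of every later round. The main theorem of \algoname{} \citep{panda} bounds the resulting drift for protocols whose updates are sparse. We give a proof of a few lines that needs no auxiliary lemma and no case analysis on coordinates. It yields the published radius when no learning rate lies strictly between $0$ and $1$. The original proof needs this condition without stating it, and we show that the published statement is false without it. For arbitrary learning rates the same lines give a corrected radius, and we construct sparse training runs that attain it exactly.
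\end{abstract}

\section{INTRODUCTION}

In a model poisoning attack, compromised devices alter the updates from which a server trains a shared model. A \emph{certified radius} bounds how far such an attack can move the final model. \citet{panda} study protocols that change only $k$ of the $d$ model coordinates in each round. Their main result (Theorem~2 of that paper) asserts the radius
\begin{equation}\label{eq:published}
R_0(\rho)=\Lambda\,(1+wc)^{\Lambda}\,(\rho+2\gamma),\qquad w=\min(d,2k).
\end{equation}
Here $\rho$ is the attacker's budget per round, $\gamma$ is the sparsification error, $c$ is a coordinatewise Lipschitz constant, and $\Lambda$ is the sum of the learning rates.

Their proof encodes the benign and poisoned supports by two masks and separates the shared coordinates from the unshared ones. A lemma proved by a ten-step calculation controls the cross terms, and an induction then checks the closed form \eqref{eq:published}.

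\medskip\noindent\textbf{Contributions.}
We replace that lemma by one observation: \emph{the difference of the two applied updates is sparse, and it is the sum of a vector that is small in $\ell_\infty$ and a vector that is small in $\ell_1$}. The resulting bound on this difference grows by at most a known factor in each round, and the radius follows by summation (Theorem~\ref{thm:main}). The complete proof is in Appendix~\ref{app:main}.

The published statement needs a correction, so it cannot be proved verbatim. Its proof uses Bernoulli's inequality $1+wc\lambda\le(1+wc)^\lambda$, which is reversed for learning rates $0<\lambda<1$. In that range \eqref{eq:published} itself can fail, already with one coordinate and three rounds (Example~\ref{ex:scalar}). We prove \eqref{eq:published}, with its exact constants, for every schedule that avoids this range. For all schedules we prove the best possible bound on the distance between two sparse runs (Theorem~\ref{thm:tight}).

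\section{SPARSE PROTOCOLS}

We first recall the framework of \citet{panda}, and then state the radius and its optimality.

\subsection{The certified radius framework}

\noindent\textbf{Notation:}
Fix integers $1\le k\le d$ and $T\ge1$, constants $c,\gamma,\rho\ge0$, and learning rates $\lambda_1,\dots,\lambda_T\ge0$ with sum $\Lambda$. The dataset and any randomness are fixed, so the gradient oracle of round $t$ is a map $\cG_t$ from models to $\mathbb{R}^d$. The \emph{benign run} of a protocol $f=(\cG,\cA,\lambda)$ starts at $\theta_0\in\mathbb{R}^d$ and computes
\[
u_t=\cG_t(\theta_{t-1}),\qquad a_t=\cA(u_t),\qquad \theta_t=\theta_{t-1}-\lambda_t a_t\qquad(1\le t\le T).
\]
The update algorithm $\cA$ may keep a state, such as momentum or error feedback, in which case each run has its own state. We write $v[i]$ for the $i$th entry of $v$ and $e_i$ for the $i$th standard basis vector.

\begin{definition}[Poisoning Attack]
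A \emph{$\rho$-poisoned run} starts at $\theta_0^*=\theta_0$ and computes
\[
u_t^*=\cG_t(\theta^*_{t-1})+\epsilon_t,\qquad a_t^*=\cA(u_t^*),\qquad \theta_t^*=\theta^*_{t-1}-\lambda_t a_t^*,
\]
where the attacker chooses each $\epsilon_t$, possibly adaptively, subject to $\|\epsilon_t\|_1\le\rho$.
\end{definition}

\begin{definition}[Certified Radius]
A number $R(\rho)$ is a \emph{certified radius} for $f$ if every $\rho$-poisoned run satisfies $\|\theta_T^*-\theta_T\|_1\le R(\rho)$.
\end{definition}

\begin{definition}[Coordinate Lipschitz]
The protocol is \emph{$c$-coordinatewise Lipschitz} if $\|\cG_t(\theta')-\cG_t(\theta)\|_\infty\le c\,\|\theta'-\theta\|_1$ for all rounds $t$ and all models $\theta,\theta'$.
\end{definition}

\begin{definition}[$(k,\gamma)$-sparsity]\label{def:sparse}
A run is \emph{$(k,\gamma)$-sparse} if, in each round, the output of $\cA$ has at most $k$ nonzero entries and lies within $\ell_1$ distance $\gamma$ of its input. A protocol is $(k,\gamma)$-sparse if its benign and $\rho$-poisoned runs are.
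\end{definition}

\begin{remark}
\citet{panda} impose sparsity on the updates generated during training without naming the run. Their proof applies it to both the benign and the poisoned run, as we do. Example~\ref{ex:benign} shows that the benign run alone is not enough.
\end{remark}

\subsection{Security analysis of sparse protocols}

\noindent\textbf{Two errors, two norms.}
Three things separate $a_t^*$ from $a_t$: the drift of the honest gradient, the attack, and sparsification. The first is bounded entry by entry, so we pay for it once in each coordinate where $a_t^*$ and $a_t$ differ. There are at most $w=\min(d,2k)$ such coordinates. The other two are bounded in $\ell_1$, so we pay for them once in total. This leads to the quantities
\[
P_t=\prod_{s=1}^{t}(1+wc\lambda_s)\quad(P_0=1),\qquad
R_\star(\rho)=(\rho+2\gamma)\sum_{t=1}^{T}\lambda_tP_{t-1}.
\]

\begin{theorem}\label{thm:main}
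Let $f$ be $c$-coordinatewise Lipschitz. If the benign run and a $\rho$-poisoned run are both $(k,\gamma)$-sparse, then
\begin{equation}\label{eq:main}
\|\theta_T^*-\theta_T\|_1\;\le\;R_\star(\rho)\;\le\;
\begin{cases}
\Lambda\,(1+wc)^{\Lambda}\,(\rho+2\gamma)&\text{if no $\lambda_t$ lies in $(0,1)$},\\[2pt]
\Lambda\,e^{wc\Lambda}\,(\rho+2\gamma)&\text{for every schedule}.
\end{cases}
\end{equation}
In particular, these bounds are certified radii when $f$ is $(k,\gamma)$-sparse.
\end{theorem}

The first case is the published radius $R_0$. Taking $k=d$, $\gamma=0$ and $\cA$ the identity gives the bound without sparsification (Theorem~1 of \citealp{panda}), under the same condition on the rates.

\medskip\noindent\textbf{Nothing is lost by the short proof.}
The first inequality in \eqref{eq:main} cannot be improved for any choice of parameters with $\rho>0$. (For $\rho=0$ the two runs coincide.)

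\begin{theorem}\label{thm:tight}
For all $d,k,T,c,\gamma,\lambda$ as above and all $\rho>0$, there are a $c$-coordinatewise Lipschitz protocol and a $\rho$-poisoned run such that this run and the benign run are $(k,\gamma)$-sparse and $\|\theta_T^*-\theta_T\|_1=R_\star(\rho)$.
\end{theorem}

\emph{In summary, for given parameters with $\rho>0$, the published bound holds for all pairs of sparse runs if and only if $R_\star(\rho)\le R_0(\rho)$. Theorem~\ref{thm:main} proves it in every such case.}

\section{EVALUATION OF THE HYPOTHESES}

We test the published radius on small protocols whose runs can be computed by hand. All of them start at $\theta_0=0$.

\subsection{The published radius can fail for learning rates below one}

\begin{example}[One coordinate]\label{ex:scalar}
Let $d=k=1$, $\gamma=0$, $\cA(u)=u$ and $\cG_t(\theta)=-c\theta$. Every run is $(1,0)$-sparse, and the benign run stays at $0$. The attack $\epsilon_t=-\rho$ gives
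\[
\theta_t^*=(1+c\lambda_t)\,\theta^*_{t-1}+\lambda_t\rho .
\]
Take $c=27$, $\rho=3$, $T=3$ and $\lambda_t=1/3$, so that $\Lambda=1$. The poisoned models are $1$, $11$ and $111$, whereas $R_0=28\cdot3=84$.

The failure does not depend on a large $c$. For any $c,\rho>0$ and any constant rate $\lambda\in(0,1)$,
\[
\theta_T^*=\frac{\rho}{c}\big((1+c\lambda)^T-1\big),\qquad R_0=\rho\lambda T\,(1+c)^{\lambda T}.
\]
Since $1+c\lambda>(1+c)^\lambda$, the ratio $\theta_T^*/R_0$ tends to infinity with $T$.
\end{example}

\begin{example}[Top-$k$ in any dimension]
Let $k\le d$ be arbitrary, and let $\cA=\mathrm{top}_k$ keep the $k$ entries of largest magnitude. Put $p=e_1+\dots+e_k$ and $\cG_t(\theta)=-c\langle p,\theta\rangle p$, which is $c$-coordinatewise Lipschitz. The oracle's output has at most $k$ nonzero entries, and $\mathrm{top}_k$ returns a nearest such vector in $\ell_1$. Hence every $\rho$-poisoned run is $(k,\rho)$-sparse.

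Take $c=297/k$, $\gamma=\rho=3$, $T=3$, $\lambda_t=1/3$ and $\epsilon_t=-3e_1$. The benign run stays at $0$, and $\langle p,\theta^*_t\rangle=100\langle p,\theta^*_{t-1}\rangle+1$. Thus $\|\theta_3^*\|_1\ge10101$, whereas $R_0\le595\cdot9=5355$.
\end{example}

\subsection{Sparsity is needed on both runs}

\begin{example}\label{ex:benign}
Let $d=2$, $k=T=\lambda_1=1$, $\cA=\mathrm{top}_1$ and $\cG_1\equiv(1,0)$. Then $c=0$, and the benign run is sparse with $\gamma=0$. With $\rho=2$ and $\epsilon_1=(0,2)$, the applied update changes from $(1,0)$ to $(0,2)$. The final models are at distance $3$, whereas $R_0=2$.
\end{example}

\section{Related Work}

\noindent\textbf{Certified robustness:}
The closest work is \citet{panda}, and we know of no other proof of their theorem. The framework, the restriction to the union of the two supports, and the one-round recursion on the left of \eqref{eq:step} are theirs. Their appendix also computes a radius numerically by iterating a recursion of this form. We contribute the direct derivation, the correction, and the matching lower bound. \citet{xie} certify the predictions of a federated model by a different route, using clipping and noise on the parameters.

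\medskip\noindent\textbf{Stability of training:}
Following two coupled runs through a growth recursion is standard in the stability analysis of SGD \citep{hardt}. \citet{boudou} apply this method to robust aggregation, adding and subtracting an ideal update in each run, much as we do in \eqref{eq:split}. Our solution of the recursion is an instance of the classical discrete Gr\"onwall argument; see \citet{emmrich}.

\medskip\noindent\textbf{Sparse vectors:}
Estimating an error only on the union of two supports is familiar from iterative hard thresholding \citep{blumensath}. Bounding a sum of $w$ entries through an $\ell_\infty$ part and an $\ell_1$ part is the easy half of the variational formula for Ky Fan norms \citep[Chapter~IV]{bhatia}. Our proofs invoke none of the results in this section.

\section{Discussion}

The certified radius of a sparse protocol depends on how many coordinates the two runs update, and the proof never needs to know which ones they share. After correction, the qualitative message of \citet{panda} stands: sparsity replaces $d$ by $\min(d,2k)$ in the propagation error, at an additive cost of $2\gamma$. For learning rates below one, including the schedule $\lambda_t=(t+1)^{-1/2}$ of their convergence theorem, $R_\star$ should be used in place of $R_0$.

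\appendix
\bigskip
\begin{center}\Large\bfseries Supplemental Material\end{center}

Appendix~\ref{app:main} proves the radius, Appendix~\ref{app:tight} shows that it is attained, and Appendix~\ref{app:limits} records the limits of these results.

\section{Proofs}

\subsection{Propagation analysis}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta_t=\|\theta_t^*-\theta_t\|_1$ and $x_t=wc\,\delta_t+\rho+2\gamma$. In round $t$,
\begin{equation}\label{eq:split}
a_t^*-a_t=
\underbrace{\cG_t(\theta^*_{t-1})-\cG_t(\theta_{t-1})}_{\ell_\infty\text{ norm}\;\le\;c\,\delta_{t-1}}
\;+\;
\underbrace{\epsilon_t+(a_t^*-u_t^*)-(a_t-u_t)}_{\ell_1\text{ norm}\;\le\;\rho+2\gamma}.
\end{equation}
The left side has at most $w$ nonzero entries. Summing absolute values over those entries gives $\|a_t^*-a_t\|_1\le x_{t-1}$. By the update rule,
\begin{equation}\label{eq:step}
\delta_t-\delta_{t-1}\le\lambda_t x_{t-1},
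\qquad\text{and so}\qquad
x_t\le(1+wc\lambda_t)\,x_{t-1}.
\end{equation}
Since $\delta_0=0$, the second inequality gives $x_t\le(\rho+2\gamma)P_t$. Summing the first then gives
\[
\delta_T\le(\rho+2\gamma)\sum_{t=1}^T\lambda_tP_{t-1}=R_\star(\rho)\le\Lambda P_T\,(\rho+2\gamma).
\]
Finally, each factor $1+wc\lambda_t$ of $P_T$ is at most $e^{wc\lambda_t}$. If $\lambda_t=0$ or $\lambda_t\ge1$, it is also at most $(1+wc)^{\lambda_t}$, by Bernoulli's inequality.
\end{proof}

\begin{remark}[Where did the masks go?]
The calculation in Lemma~1 of \citet{panda} begins by writing each output of $\cA$ as its input times a $0/1$ mask. The two masks differ, which creates the cross terms. Identity \eqref{eq:split} keeps the residuals $a_t^*-u_t^*$ and $a_t-u_t$ whole, so no cross terms arise. It is also more general. The mask representation holds for plain $\mathrm{top}_k$, but it does not follow from sparsity, and it fails in general under the error feedback used by \algoname{}. The proof above uses nothing about $\cA$ beyond Definition~\ref{def:sparse}.
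\end{remark}

\subsection{The radius is attained}\label{app:tight}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $p=e_1+\dots+e_k$ and $q=e_{k+1}+\dots+e_w$, with $q=0$ when $k=d$. Define numbers $r_t\ge0$ and vectors $y_t$ by $r_0=0$, $y_0=0$ and
\[
r_t=r_{t-1}+\lambda_t(wc\,r_{t-1}+\rho+2\gamma),\qquad
y_t=y_{t-1}+\lambda_t(c\,r_{t-1}\,q+\gamma e_w).
\]
Then $wc\,r_t+\rho+2\gamma=(\rho+2\gamma)P_t$, so $r_T=R_\star(\rho)$. Take $\theta_0=0$, $\epsilon_t=\rho e_1$ and
\[
\cG_t(\theta)=c\,\|\theta-y_{t-1}\|_1\,(p+q)-c\,r_{t-1}\,q,\qquad
\cA(u)=\begin{cases}u+\gamma e_1&\text{if }u[1]>0,\\ u-\gamma e_w&\text{otherwise.}\end{cases}
\]
The entries of $p+q$ are $0$ or $1$, so the protocol is $c$-coordinatewise Lipschitz. Also $\|\cA(u)-u\|_1=\gamma$ for every $u$.

We claim that $\theta_t=y_t$ and that $\theta_t-\theta_t^*$ has nonnegative entries with sum $r_t$. This holds for $t=0$. If it holds for $t-1$, then $u_t=-c\,r_{t-1}q$ and $u_t^*=c\,r_{t-1}p+\rho e_1$. Since $u_t[1]=0<u_t^*[1]$,
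\[
a_t=-c\,r_{t-1}\,q-\gamma e_w,\qquad a_t^*=c\,r_{t-1}\,p+(\rho+\gamma)e_1.
\]
Thus $\theta_t=y_t$, and $a_t^*-a_t$ has nonnegative entries with sum $wc\,r_{t-1}+\rho+2\gamma$. The claim for $t$ follows from $\theta_t-\theta_t^*=\theta_{t-1}-\theta^*_{t-1}+\lambda_t(a_t^*-a_t)$.

The support of $a_t^*$ lies in $\{1,\dots,k\}$. The support of $a_t$ lies in $\{k+1,\dots,w\}$ if $k<d$, and in $\{d\}$ if $k=d$. Each of these sets has at most $k$ elements. Both runs are therefore $(k,\gamma)$-sparse, and they end at distance $r_T=R_\star(\rho)$.
\end{proof}

\section{Limitations}\label{app:limits}

Theorem~\ref{thm:tight} concerns the hypothesis that both the original proof and ours use, namely sparsity of the two runs being compared. When $k=d$, every run of the constructed protocol is sparse. When $k<d$, requiring sparsity under all attacks at once is a stronger hypothesis. Theorem~\ref{thm:main} and the first two examples still apply under it, but we do not determine the optimal radius there. As in the original theorem, $c$ and $\gamma$ are inputs, and we do not estimate them for any particular network or algorithm.

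\end{document}
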